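# Compressed sensing with corrupted Fourier measurements of any length: subquadratic recovery from high-precision data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an arbitrary $k$-sparse vector $x\in\mathbb C^n$ from $b=Ax+f$. Here $A$ consists of $m$ random rows of a $D$-dimensional discrete Fourier matrix, and $f$ takes arbitrary values on a random fraction $\gamma<1/2$ of these rows. Published polynomial-time decoders for this problem need at least of order $k^2$ measurements. We show that this barrier can be broken for every transform size, provided that $b$ is known to polynomially many bits. A deterministic polynomial-time algorithm recovers all such $x$, to any prescribed accuracy, from $O(k^{2-1/(8D+8)}\ln^5n)$ measurements. For $D=1$ it needs $k^{16/9}n^{o(1)}$ measurements. If all prime factors of $n$ exceed $k^3$, it needs $O(k\ln^5n)$. The algorithm rounds the data into a cyclotomic field and decodes all Galois conjugates together. We also show that weighted $\ell_1$ minimization needs of order $k^2$ measurements for every weight, even when $n$ is prime.

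## 0. Introduction

In compressed sensing with corruptions one observes $b=Ax+f$, where $x$ is $k$-sparse and $f$ records gross errors in some of the measurements. The usual decoder is

$$\min_{z,e}\ \|z\|_1+\lambda\|e\|_1\quad\text{s.t.}\quad Az+e=b. \tag{0.1}$$

For partial Fourier matrices, Nguyen and Tran [2] and Li [3] proved that (0.1) corrects a constant fraction of errors with $m=O(k\ln^2n)$. Both results assume that $x$ has random signs.

Su [1] asked whether randomness of the signal can be dispensed with. He observed that a Dirac comb defeats (0.1) when $\lambda\le1$, and left the case $\lambda>1$ open. He also announced that $O(k\ln^2n)$ measurements suffice when $n$ is prime, because combs then do not exist. However, approximate combs exist for every $n$ (see [4]). Proposition 1.2 below uses one to show that the announced rate does not hold for any $\lambda$. So the question has to be asked for other decoders.

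**Q (0.1)** *If a constant fraction of random Fourier measurements is corrupted at random locations, can every $k$-sparse signal be recovered in polynomial time from far fewer than $k^2$ measurements?*

The closest earlier result is due to Chen and De [5]. Their linear program handles every signal and every corruption rate below $1/2$ with $\tilde O(k^2\ln n)$ random samples. For small corruption rates, exhaustive search needs only $k\operatorname{polylog}n$ samples, by the $L_1$ discretization theorem of Dai and Temlyakov [6].

Exact data have not helped the known efficient methods in this setting. Prony-type decoders [7] need $2k$ clean samples in arithmetic progression. The lattice decoders of [8, 9] need discrete-valued signals.

We answer Q (0.1) positively for high-precision data, in every fixed dimension and for all side lengths. The idea is as follows. Let $\omega$ be a primitive $n$-th root of unity, and suppose that $x$ and $f$ have entries in $\mathbb Q(\omega)$. The automorphism $\omega\mapsto\omega^a$ turns the data into a new instance, with the same signal support and the same corrupted measurements, but with the sample points multiplied by $a$.

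Any one of these instances may be hard, because its transform may be concentrated on a few rows that hide among the corruptions. The corrupted rows stay fixed as $a$ varies. We show that the rows of concentration cannot stay fixed unless they cluster on a coset of a subgroup, and such cosets can be examined one by one. Arbitrary complex data are first rounded into $\mathbb Q(\omega)$ without enlarging either support.

Several tools are borrowed. The rounding adapts the relation-preserving Diophantine approximation of Frank and Tardos [10], which rests on [11]. Random dilations are a standard device in sparse Fourier algorithms [12]; there each dilation costs new samples, whereas here it costs none. Our sampling lemma uses Maurey's empirical method, as in [13], and a decomposition into levels in the spirit of [14].

Section 1 states the results and section 2 proves the main theorem. Appendix A collects standard facts, appendix B proves the sampling lemma, and appendix C treats (0.1).

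*Notations.* Let $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_D}$, with $n=|G|\ge3$ and $\ell=\ln n$, and let $\mu$ be the uniform probability measure on $G$. Fix a common multiple $N$ of the $n_j$ with $3\le N\le 2n$, taking $N=n$ if $D=1$. Put
$$\omega=e^{2\pi i/N},\qquad\langle\xi,t\rangle=\sum_j\frac N{n_j}\xi_jt_j,\qquad\hat x(t)=\sum_{\xi\in G}x(\xi)\omega^{\langle\xi,t\rangle}.$$
We write $\|\hat x\|_{\mathbb A}=\|x\|_1$; this norm is submultiplicative. The number of divisors of $n$ is $\tau(n)$, and $\varphi$ is Euler's function. We use the bound $d/\varphi(d)=O(\ell)$ for $d\le n$. The symbol $\lesssim$ hides constants depending only on $\gamma$.

## 1. Main results

**Definition 1.1** *(measurement model)* Fix $\gamma\in(0,1/2)$ and a set $E\subset\{1,\dots,m\}$ with $|E|\le\gamma m$. Let $I$ be its complement. Draw $t_1,\dots,t_m$ uniformly from $G$, with or without replacement. The data are
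$$b_i=\hat x(t_i)+f_i,\qquad \|x\|_0\le k,\qquad \operatorname{supp}f\subset E,$$
where $1\le k\le n$. The decoder knows $G$, $k$, $\gamma$ and the $t_i$, but not $E$.

Sampling without replacement gives the model of [1], in which the measured rows and the corrupted rows are random subsets.

**Theorem 1.1** *For each $\gamma<1/2$ there are a constant $C$ and a deterministic algorithm with the following property. Suppose that one of these conditions holds:*

- **(a)** $m\ge C\,k^{2-1/(8D+8)}\ln^5n$;
- **(b)** $D=1$ *and* $m\ge C\,k^{16/9}\,\tau(n)^{4/9}\ln^5n$;
- **(c)** $m\ge C\,k\,n_0\ln^5n$, *where $n_0$ is the largest divisor of $n$ with no prime factor greater than $k^3$.*

*Then, with probability at least $1-1/n$ over the $t_i$, the following holds simultaneously for all $x$ and $f$ as in definition 1.1. Given an integer $B\ge1$ with $\|b\|_\infty\le2^B$, the algorithm reads $\operatorname{poly}(n,m,B)$ bits of each $b_i$. It uses $\operatorname{poly}(n,m,B)$ bit operations and returns $x^\sharp$ with $\|x^\sharp-x\|_2\le2^{-B}$.*

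**Remark:**

- The entries of $x$ and $f$ are arbitrary complex numbers and may be chosen after the rows are drawn.
- Condition (a) involves no arithmetic assumption. It covers, for example, two- and three-dimensional transforms of every size. In (b), $\tau(n)=n^{o(1)}$. In (c), $n_0=1$ whenever all prime factors of $n$ exceed $k^3$.
- The theorem tolerates only exponentially small noise on the clean rows, unlike [5]. It gives no improvement for the Walsh–Hadamard transform, where $D=\log_2n$. We do not obtain a near-linear bound for all $n$.

**Proposition 1.2** *Let $D=1$, let $n$ be arbitrary, and sample without replacement. There is a $k$-sparse $x$ with the following property. If $m<k\sqrt s/8$, then with probability at least $3/4$ the pair $(x,f)$ does not minimize (0.1) for any $\lambda>0$ and any $f$ with $s$ nonzero entries.*

For $s=\gamma m$, the program (0.1) therefore needs $m\ge\gamma k^2/64$, even with exact data.

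## 2. Proof roadmap of theorem 1.1

Section 2.1 isolates the only random event that we use. Section 2.2 replaces the data by a family of conjugate instances. Sections 2.3 and 2.4 reduce the error on average over the conjugates. Section 2.5 finds one conjugate whose error has provably been halved. Repeating this round completes the proof.

### 2.1 Properties of the random rows

We use two small constants. First $\varepsilon$ is chosen in terms of $\gamma$, then $c$ in terms of $\gamma$ and $\varepsilon$, and finally $C$ is taken large. Define $\Omega$ and $\rho_*$ as follows.

| case | $\Omega$ | $\rho_*$ |
|---|---|---|
| (a) | $k^{1/(8D+8)}$ | $\varepsilon/\Omega$ |
| (b) | $k^{2/9}\tau(n)^{-4/9}$ | $\varepsilon/\Omega$ |
| (c) | $k/n_0$ | $\varepsilon/\sqrt k$ |

In case (b) we may assume $\tau(n)\le\sqrt k$, since otherwise (a) holds. Thus $\Omega\le k$ always, and $\Omega\ge1$ in cases (a) and (b). Put

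$$\Delta=\frac{c\,\Omega}{k^2\ell},\qquad\theta=\sqrt{k\Delta},\qquad\text{so that}\quad\theta^2\le c/\ell,\quad k\Delta\ln(e/\Delta)\lesssim\sqrt c. \tag{2.1.1}$$

In each case the hypothesis on $m$ says that $\Delta\ge Cc\,\ell^4/m$.

If $\eta\in G$ has order $d$, the character $t\mapsto\omega^{\langle\eta,t\rangle}$ has $d$ level sets, each of measure $1/d$. We call these sets *windows* when $d\le1/\Delta$. There are at most $n^2$ windows, and $G$ is one of them.

Let $\mathcal F$ be the class of functions
$$F=\Big(\sum_jp_j|h_j|^2\Big)^{1/2},$$
where $(p_j)$ is a probability vector and $\|h_j\|_{\mathbb A}\le1$ for all $j$.

**Lemma 2.1.1** *There are constants $\gamma_1<1/2<\gamma_2$ and $C_0$, depending only on $\gamma$, with the following property. If $C_0\ell^4/m\le\Delta\le1$, then with probability at least $1-1/n$, all $F\in\mathcal F$ and all windows $W$ satisfy*

$$\frac1m\sum_{i\in J}F(t_i)\le\gamma_1\int_WF\,d\mu+3\sqrt{\beta\Delta}, \tag{2.1.2}$$

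$$\frac1m\sum_{i\in I,\ t_i\in W}F(t_i)\ge\gamma_2\int_WF\,d\mu-2\sqrt{\mu(W)\Delta}, \tag{2.1.3}$$

$$\frac1m\sum_{i\in I}F(t_i)\le2\int F\,d\mu+3\sqrt\Delta, \tag{2.1.4}$$

$$\frac1m\sum_{i\in I}F(t_i)^2\ge\gamma_2\int F^2d\mu-\Delta\ln(e/\Delta). \tag{2.1.5}$$

*In (2.1.2), $J$ is any subset of $\{i\in E:t_i\in W\}$ and $\beta$ is any positive number with $|J|\le\beta m$. The value $\beta=6\mu(W)$ is always admissible.*

The proof is in appendix B. From now on we assume this event. By (2.1.1) and (2.1.5), every $k$-sparse $v$ satisfies

$$\frac1m\sum_{i\in I}|\hat v(t_i)|^2\ge\frac14\|v\|_2^2. \tag{2.1.6}$$

### 2.2 Lifting the data to a cyclotomic field

**Lemma 2.2.1** *In polynomial time, from polynomially many bits of $b$, one can compute $b'\in\mathbb Z[\omega]^m$ and positive rationals $Q,\Gamma$ such that $b_i'=\widehat{x'}(t_i)+f_i'$, where $x'$ and $f'$ have entries in $\mathbb Q(\omega)$ and:*

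1. $\operatorname{supp}x'\subset\operatorname{supp}x$ *and* $\operatorname{supp}f'\subset E$;
2. $\|x'/Q-x\|_2\le2^{-B-1}$;
3. *every Galois conjugate of a nonzero entry of $x'$ or $f'$ has modulus in $[1/\Gamma,\Gamma]$.*

**Proof:**

Put $\vartheta=2^{-B-4}/(k+1)!$ and $L=mN$. Consider the $L$ real numbers $\alpha_{i,u}=\operatorname{Re}(\omega^ub_i)$, where $u\in\mathbb Z_N$. Apply lemma A.1 to rational approximations of them with error at most $\vartheta^{L+1}2^{-L^2}$. This gives integers $q\ge1$ and $P_{i,u}$, of polynomial bit length, with
$$|q\alpha_{i,u}-P_{i,u}|\le2\vartheta.$$
Set $b_i'=\sum_uP_{i,u}\omega^{-u}$ and $Q=qN/2$. Since $N\ge3$, we have $\sum_u\alpha_{i,u}\omega^{-u}=Nb_i/2$. Hence

$$|b_i'/Q-b_i|\le4\vartheta. \tag{2.2.1}$$

This rounding preserves short relations. Suppose that $\sum_{i,v}c_{i,v}\omega^vb_i=0$, with integers $c_{i,v}$ satisfying $\sum|c_{i,v}|\le(k+1)!$. Multiplying by $\omega^u$ and taking real parts gives $\sum c_{i,v}\alpha_{i,u+v}=0$. The integer $\sum c_{i,v}P_{i,u+v}$ therefore has modulus at most $2\vartheta(k+1)!<1$, so it is zero. Consequently
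$$\sum_{i,v}c_{i,v}\omega^vb_i'=\sum_u\omega^{-u}\sum_{i,v}c_{i,v}P_{i,u+v}=0.$$

Let $S=\operatorname{supp}x$. By (2.1.6), the matrix $(\omega^{\langle\xi,t_i\rangle})_{i\in I,\,\xi\in S}$ has a nonsingular square submatrix with $|S|$ rows. Let $x'$, supported in $S$, fit $b'$ on those rows.

Border this submatrix with any other row of $I$ and with the column $b$. The resulting determinant is zero, and its expansion is a relation of the above kind. So it remains zero with $b'$ in place of $b$. Hence $x'$ fits $b'$ on all of $I$, which proves (1). Statement (2) follows from (2.2.1) and (2.1.6).

By Cramer's rule, each entry of $x'$ and $f'$ is a ratio of two determinants of order at most $k+1$. Their entries are roots of unity, except for at most one column taken from $b'$. These determinants lie in $\mathbb Z[\omega]$, and all their conjugates have modulus at most $\Gamma_0=(k+1)!\,N(q2^B+1)$.

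A nonzero algebraic integer has field norm of modulus at least one. So every conjugate of a nonzero determinant has modulus at least $\Gamma_0^{-N}$. Take $\Gamma=\Gamma_0^{N+1}$. ∎

Let $U$ be the group of units modulo $N$. For $a\in U$, let $x_a$, $f_a$ and $b_a$ be the images of $x'$, $f'$ and $b'$ under $\omega\mapsto\omega^a$. We can compute $b_a$, and

$$b_{a,i}=\hat x_a(at_i)+f_{a,i}. \tag{2.2.2}$$

All the $x_a$ have the same support, and every $f_a$ is supported in $E$. Sections 2.3–2.5 prove the following statement.

**Theorem 2.2.1 (one round)** *Suppose that for all $a\in U$ we are given $k$-sparse vectors $y_a$ and positive numbers $R_a\ge\|x_a-y_a\|_2$. In polynomial time one can find some $a\in U$ and a $k$-sparse $y$ with $\|x_a-y\|_2\le R_a/2$.*

Dividing the $a$-th instance by $R_a$ preserves (2.2.2) and the supports. We therefore assume during the round that every $R_a$ equals $1$.

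### 2.3 Bounding the error on every window

Let $V=U$ or $V=\{a\}$, and let $\mathbb E_a$ denote the average over $V$. For a *family* $g=(g_a)_{a\in V}$ of vectors, define

$$\|g\|_2^2=\mathbb E_a\|g_a\|_2^2,\qquad\|g\|_1=\sum_\xi\big(\mathbb E_a|g_a(\xi)|^2\big)^{1/2},\qquad[g](t)=\big(\mathbb E_a|\hat g_a(at)|^2\big)^{1/2}.$$

Parseval's identity and Minkowski's inequality give

$$\int[g]^2d\mu=\|g\|_2^2,\qquad[g](t)^2\le\mathbb E_a\|g_a\|_1^2\le\|g\|_1^2. \tag{2.3.1}$$

It follows that $[g]/R\in\mathcal F$ whenever $\|g\|_1\le R$. Indeed, give the function $\hat g_a(a\,\cdot)/\|g_a\|_1$ the weight $\|g_a\|_1^2/(|V|R^2)$, and give the remaining weight to the zero function.

Write $\mathbf x=(x_a)_{a\in V}$ for the true family.

**Lemma 2.3.1** *Let $\mathcal K$ be a given convex set of families that contains $\mathbf x$ and has $\|\cdot\|_1$-diameter at most $R$. By solving one convex program per window, one obtains a convex set $\mathcal K'\subset\mathcal K$ containing $\mathbf x$ such that*
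$$\int_W[\mathbf x-z]\,d\mu\lesssim R\sqrt{\Delta\,\mu(W)}$$
*for all $z\in\mathcal K'$ and all windows $W$.*

**Proof:**

For each window $W$, let $z^W\in\mathcal K$ minimize
$$\frac1m\sum_{i:\,t_i\in W}\big(\mathbb E_a|b_{a,i}-\hat z_a(at_i)|^2\big)^{1/2}$$
to within $R\sqrt{\Delta\mu(W)}$. Put $F=[\mathbf x-z^W]/R\in\mathcal F$.

Passing from $\mathbf x$ to $z^W$ raises each term with $i\in I$ by exactly $RF(t_i)$. It lowers each term with $i\in E$ by at most $RF(t_i)$. By (2.1.2) and (2.1.3),
$$(\gamma_2-\gamma_1)\int_WF\,d\mu\le(1+2+3\sqrt6)\sqrt{\Delta\mu(W)}\le11\sqrt{\Delta\mu(W)}.$$
So $\mathbf x$ satisfies the convex constraints
$$\int_W[z-z^W]\,d\mu\le\frac{11R}{\gamma_2-\gamma_1}\sqrt{\Delta\mu(W)}\qquad\text{for all }W.$$
Let these constraints define $\mathcal K'$ inside $\mathcal K$, and apply the triangle inequality. ∎

Every convex set of families used below is given by polynomially many explicit seminorm constraints that $\mathbf x$ satisfies. After relaxing the bounds by a factor $1.01$, the set contains a ball of radius $2^{-\mathrm{poly}}$ about $\mathbf x$. The ellipsoid method [15] then solves our programs in polynomial time. This relaxation, and the rounding of all numbers to polynomially many bits, affect only the constants.

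We first apply the lemma to each conjugate separately, starting from
$$\{z:\|z-y_a\|_2\le1,\ \|z-y_a\|_1\le\sqrt{2k}\}.$$
This gives convex sets $\mathcal K_a\ni x_a$. For every $z_a\in\mathcal K_a$, the error $g_a=x_a-z_a$ and the function $h_a(t)=\hat g_a(at)$ satisfy

$$\|g_a\|_2\lesssim1,\qquad\|g_a\|_1\lesssim\sqrt k,\qquad\int_W|h_a|\,d\mu\lesssim\theta\sqrt{\mu(W)}\quad\text{for all windows }W. \tag{2.3.2}$$

### 2.4 Reducing the error on average over the conjugates

**Theorem 2.4.1** *Let $V=U$ and $\rho\ge\rho_*$. Given a family $z^0$ with $\|\mathbf x-z^0\|_2\le\rho$, one can compute $z\in\prod_a\mathcal K_a$ with*
$$\|\mathbf x-z\|_2\le\rho/2,\qquad\|\mathbf x-z\|_1\lesssim\sqrt k\,\rho.$$

**Proof:**

Let $w$ be the restriction of $z^0$ to the $k$ indices $\xi$ with the largest values of $\mathbb E_a|z_a^0(\xi)|^2$. The $x_a$ share a support of size at most $k$. Hence $\|\mathbf x-w\|_2\le2\rho$ and $\|\mathbf x-w\|_1\le3\sqrt k\rho$.

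Apply lemma 2.3.1 to
$$\mathcal K=\Big\{z\in\prod_a\mathcal K_a:\ \|z-w\|_2\le2\rho,\ \|z-w\|_1\le3\sqrt k\rho\Big\},$$
and take any $z\in\mathcal K'$. The error $g=\mathbf x-z$ satisfies (2.3.2) and, for some $C_1=C_1(\gamma)$,

$$\|g\|_2\lesssim\rho,\qquad\|g\|_1\lesssim\sqrt k\rho,\qquad\int_W[g]\,d\mu\le C_1\theta\rho\sqrt{\mu(W)}. \tag{2.4.1}$$

Suppose, for a contradiction, that $\|g\|_2>\rho/2$.

*The error is concentrated on a small set common to the conjugates.* Let
$$Y=\{t:[g](t)\ge\rho/(8C_1\theta)\}.$$
By (2.4.1) with $W=G$, the integral of $[g]^2$ outside $Y$ is at most $\rho^2/8$. Together with Markov's inequality on each window, this gives

$$\int_Y[g]^2d\mu\ge\tfrac12\|g\|_2^2,\qquad\mu(Y\cap W)\lesssim\theta^2\sqrt{\mu(W)}. \tag{2.4.2}$$

Let $T$ consist of the $\min(n,C_2k)$ indices with the largest values of $\mathbb E_a|g_a(\xi)|^2$. The part of $g$ outside $T$ has $\|\cdot\|_2$-norm at most $\|g\|_1/\sqrt{C_2k}$. For a suitable integer $C_2=C_2(\gamma)$, this is at most $\|g\|_2/4$. Put
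$$c_a(\xi)=\int_Yh_a(t)\,\omega^{-a\langle\xi,t\rangle}d\mu(t),\qquad\Sigma=\sum_{\xi\in T}\mathbb E_a|c_a(\xi)|^2.$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$\int_Y[g]^2d\mu=\mathbb E_a\sum_\xi\overline{g_a(\xi)}\,c_a(\xi)\le\|g\|_2\sqrt\Sigma+\tfrac14\|g\|_2^2.$$
Thus $\Sigma\ge\rho^2/64$. We shall prove in each of the three cases that

$$\Sigma\lesssim c\rho^2+\frac{\sqrt c}{\varepsilon}\,\rho\rho_*. \tag{2.4.3}$$

Since $\rho_*\le\rho$, this is a contradiction when $c$ is small enough.

*Averaging over the conjugates.* Put
$$\kappa(\eta)=\int_Y\omega^{-\langle\eta,t\rangle}d\mu,\qquad M_a=\big(\kappa(a(\xi-\xi'))\big)_{\xi,\xi'\in T}.$$
The matrix $M_a$ is the Gram matrix of the functions that define the $c_a(\xi)$. Therefore $\Sigma\le\mathbb E_a\|M_a\|_{2\to2}\|g_a\|_2^2$.

Let $H$ be a subgroup of $G$. The entries of $M_a$ with $\xi-\xi'\in H$ form a matrix of norm at most $|H|\mu(Y)$. We bound the rest of $M_a$ by its Frobenius norm. Since $\mathbb E_a\|g_a\|_2^4\lesssim\rho^2$ by (2.3.2) and (2.4.1), Cauchy–Schwarz yields

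$$\Sigma\lesssim|H|\theta^2\rho^2+\rho\Big(\sum_{\substack{\xi,\xi'\in T\\ \xi-\xi'\notin H}}e(\xi-\xi')\Big)^{1/2},\qquad e(\eta)=\mathbb E_a|\kappa(a\eta)|^2. \tag{2.4.4}$$

If $\eta$ has order $d$, then $a\eta$ is uniformly distributed over the $\varphi(d)$ generators of the cyclic group generated by $\eta$. Let $W$ run over the $d$ level sets of the character $\eta$. Parseval's identity on $\mathbb Z_d$ gives

$$e(\eta)\le\frac1{\varphi(d)}\sum_{j\in\mathbb Z_d}|\kappa(j\eta)|^2=\frac d{\varphi(d)}\sum_W\mu(Y\cap W)^2\le\frac{\mu(Y)}{\varphi(d)}. \tag{2.4.5}$$

If $d\le1/\Delta$, these level sets are windows, and (2.4.2) gives

$$\sum_W\mu(Y\cap W)^2\le\mu(Y)\max_W\mu(Y\cap W)\lesssim\theta^4d^{-1/2}. \tag{2.4.6}$$

*Case (a).* Take $H=\{0\}$. If $\eta$ has order $d\le1/\Delta$, then $e(\eta)\lesssim\ell\theta^4d^{-1/2}$. If $d>1/\Delta$, then $e(\eta)\lesssim\ell\theta^2\Delta=\ell\theta^4/k$.

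At most $d^D$ elements of $G$ have order $d$, so at most $y^{D+1}$ have order at most $y$. For fixed $\xi$, the $j$-th smallest order among the differences $\xi-\xi'$ is therefore at least $j^{1/(D+1)}$. The sum in (2.4.4) is thus
$$\lesssim k\,\ell\theta^4\sum_{j\le C_2k}\big(j^{-1/(2D+2)}+k^{-1}\big)\lesssim\ell\theta^4k^2\Omega^{-4}\le c^2\Omega^{-2}.$$
Since $\theta^2\le c$ and $1/\Omega=\rho_*/\varepsilon$, this proves (2.4.3).

*Case (c).* Take $H=\{\eta:n_0\eta=0\}$. It has $n_0$ elements, so $|H|\theta^2\le c$. If $\eta\notin H$, its order $d$ has a prime factor greater than $k^3$, so $\varphi(d)\ge k^3$. By (2.4.5), the sum in (2.4.4) is $\lesssim k^2\theta^2/k^3\le c/k$. Since $1/\sqrt k=\rho_*/\varepsilon$, this proves (2.4.3).

*Case (b).* Here we expand $\Sigma$ over pairs of points:
$$\Sigma=\int_Y\!\int_Y\sum_{\xi\in T}X_{t,t'}(\xi)\,d\mu(t)\,d\mu(t'),\qquad X_{t,t'}(\xi)=\mathbb E_a\,h_a(t)\overline{h_a(t')}\,\omega^{-a\xi(t-t')}.$$
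Split the integral according to the divisor $d=\gcd(t-t',n)$. For a given $d$, the points $t$ and $t'$ lie in the same residue class $W$ modulo $d$.

If $d>1/\Delta$, we use $|X_{t,t'}(\xi)|\le[g](t)\,[g](t')$. The contribution of $d$ is at most
$$|T|\sum_W\Big(\int_W[g]\,d\mu\Big)^2\le\frac{|T|\,\|g\|_2^2}d\lesssim\theta^2\rho^2.$$

Now let $d\le1/\Delta$. The map $\xi\mapsto\xi(t-t')$ takes each value at most $d$ times. Parseval's identity in the variable $a$ therefore gives
$$\sum_{\xi\in\mathbb Z_n}|X_{t,t'}(\xi)|^2\le\frac{dn}{\varphi(n)}\,v(t,t')^2,\qquad v(t,t')^2=\mathbb E_a|h_a(t)|^2|h_a(t')|^2.$$
Hence $\sum_{\xi\in T}|X_{t,t'}(\xi)|\lesssim\sqrt{kd\ell}\;v(t,t')$. By Cauchy–Schwarz, the contribution of $d$ is
$$\lesssim\sqrt{kd\ell}\,\Big(\sum_W\mu(Y\cap W)^2\Big)^{1/2}\Big(\mathbb E_a\sum_W\Big(\int_W|h_a|^2d\mu\Big)^2\Big)^{1/2}.$$

By (2.3.2), $\int_W|h_a|^2d\mu\lesssim\theta\sqrt{k/d}$. The last expectation is therefore $\lesssim\rho^2\theta\sqrt{k/d}$. Combining this with (2.4.6), the powers of $d$ cancel, and the contribution is
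$$\lesssim\rho\,\ell^{1/2}k^{3/4}\theta^{5/2}\le\rho\,c^{5/4}\Omega^{5/4}k^{-1/2}.$$

Finally, sum over the $\tau(n)$ divisors. We have $\tau(n)\theta^2\le c$ and $\tau(n)\Omega^{5/4}k^{-1/2}=1/\Omega$, which proves (2.4.3). ∎

### 2.5 Certifying one conjugate

Start with $z^0=(y_a)$ and apply theorem 2.4.1 for $\rho=1,\frac12,\frac14,\dots$, as long as $\rho\ge\rho_*$. We end with a family $z\in\prod_a\mathcal K_a$ whose error $g=\mathbf x-z$ satisfies
$$\|g\|_1\le Z:=C_3\sqrt k\,\rho_*,\qquad C_3=C_3(\gamma).$$
Most conjugates are now accurate, but we still have to recognize one that is.

Put $r_{a,i}=b_{a,i}-\hat z_a(at_i)$ and
$$I'=\{i:\mathbb E_a|r_{a,i}|^2\le4Z^2\}.$$
For $i\in I$ we have $r_{a,i}=h_a(t_i)$, so $I\subset I'$ by (2.3.1). Averaging over $a$ and using (2.3.1) again shows that some $a$ satisfies

$$\|g_a\|_1^2+\frac1m\sum_{i\in I'}|r_{a,i}|^2\le5Z^2. \tag{2.5.1}$$

**Test 2.5.1.** In case (c), accept $a$ if $\frac1m\sum_{i\in I'}|r_{a,i}|^2\le\frac1{100}$.

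In cases (a) and (b), put $u=\sqrt{k/\Omega}$ and $J_a=\{i\in I':|r_{a,i}|>u\}$. Accept $a$ if

$$\max\Big\{\frac1m\sum_{i\in J_a}\Psi(t_i)-\frac12\int\Psi\,d\mu\ :\ \Psi\ge0,\ \|\Psi\|_{\mathbb A}\le1\Big\}\le\frac{\sqrt c}k. \tag{2.5.2}$$

This maximizes a linear function over an explicit convex body, so it takes polynomial time.

**Lemma 2.5.1** *Every $a$ that satisfies (2.5.1) is accepted, with a factor of two to spare.*

**Proof:**

In case (c) we have $Z\lesssim\varepsilon$, and the claim holds for small $\varepsilon$.

In cases (a) and (b) we have $Z\lesssim\varepsilon\sqrt k/\Omega\le\varepsilon u$. For small $\varepsilon$, every $i\in I$ therefore has $|r_{a,i}|\le\|g_a\|_1\le u/2$. Hence $J_a\subset E$. Moreover,
$$|J_a|/m\le5Z^2/u^2\lesssim\varepsilon^2/\Omega.$$
Each admissible $\Psi$ belongs to $\mathcal F$, and $\gamma_1<1/2$. So (2.1.2), with $W=G$, shows that the maximum in (2.5.2) is $\lesssim\varepsilon\sqrt{\Delta/\Omega}\le\varepsilon\sqrt c/k$. ∎

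**Lemma 2.5.2** *Every accepted $a$ satisfies $\|g_a\|_2\le1/5$.*

**Proof:**

By (2.3.2), (2.1.5) and (2.1.1),

$$\gamma_2\|g_a\|_2^2\le\frac1m\sum_{i\in I}|h_a(t_i)|^2+O(\sqrt c). \tag{2.5.3}$$

In case (c) the average on the right is at most $1/100$, and the claim follows for small $c$.

In cases (a) and (b), the function $|h_a|^2$ is nonnegative and has $\mathbb A$-norm $\lesssim k$. Applying (2.5.2) to a multiple of it gives
$$\frac1m\sum_{i\in J_a}|h_a(t_i)|^2\le\frac12\|g_a\|_2^2+O(\sqrt c).$$
For $i\in I\setminus J_a$ we have $|h_a(t_i)|\le u$. By (2.1.4) and (2.3.2),
$$\frac1m\sum_{i\in I\setminus J_a}|h_a(t_i)|^2\le\frac um\sum_{i\in I}|h_a(t_i)|\lesssim u\theta\le\sqrt c.$$
Inserting both bounds in (2.5.3) gives $(\gamma_2-\frac12)\|g_a\|_2^2\lesssim\sqrt c$, which proves the claim for small $c$. ∎

**Proof of theorem 2.2.1:**

Test every $a\in U$. By lemma 2.5.1 at least one is accepted. For such an $a$, let $y$ keep the $k$ largest entries of $z_a$. By lemma 2.5.2, $\|x_a-y\|_2\le2\|g_a\|_2\le2/5$. This leaves room to round the entries of $y$ within the bound $1/2$. ∎

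**Proof of theorem 1.1:**

Take $C\ge C_0/c$, so that lemma 2.1.1 applies. Lift the data by lemma 2.2.1, and start with $y_a=0$ and $R_a=k\Gamma$ for all $a$.

Repeat theorem 2.2.1 until some $R_a$ is smaller than $1/(4k\Gamma)$. This takes $O(N\ln(2k\Gamma))$ rounds. All radii stay between $1/(8k\Gamma)$ and $k\Gamma$, so all bit lengths remain polynomial.

For this last $a$, we have $\|x_a-y_a\|_1\le\sqrt{2k}\,R_a<0.4/\Gamma$. By part (3) of lemma 2.2.1, thresholding $y_a(\xi)$ at $1/(2\Gamma)$ identifies $\operatorname{supp}x'$. Thresholding $b_{a,i}-\hat y_a(at_i)$ at the same level identifies $\operatorname{supp}f'$.

The rows outside $\operatorname{supp}f'$ contain $I$. By (2.1.6) they determine $x'$ on its support, and we compute $x'$ from $b'$ by solving this linear system. We output a sufficiently accurate rational approximation of $x'/Q$. Part (2) of lemma 2.2.1 completes the proof. ∎

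## Appendix A. Preliminary lemmas

**Lemma A.1** ([11], proposition 1.39) *Given rationals $\alpha_1,\dots,\alpha_L$ and $0<\vartheta<1$, one can find in polynomial time integers $q,P_1,\dots,P_L$ with*
$$1\le q\le2^{L(L+1)/4}\vartheta^{-L},\qquad|q\alpha_j-P_j|\le\vartheta\quad\text{for all }j.$$

**Lemma A.2** (a form of Bernstein's inequality) *Let $X$ be a sum of independent random variables with values in $[0,1]$. For $0<\delta\le1$ and $y>0$,*
$$\Pr\big(|X-\mathbb EX|>\delta\,\mathbb EX+y\big)\le2e^{-\delta y/3}.$$
*By Hoeffding's comparison theorem [16], the same bound holds for sampling without replacement.*

**Lemma A.3** (Maurey's empirical method) *For $0<v\le1$ there is a set of at most $\exp(O(\ell^2/v^2))$ functions such that every $h$ with $\|h\|_{\mathbb A}\le1$ is uniformly within $v$ of one of them.*

**Proof:**

Such an $h$ is a convex combination of the $4n$ functions $\sqrt2\,i^j\omega^{\langle\xi,\cdot\rangle}$. Average $O(\ell/v^2)$ independent draws from this combination. By Hoeffding's inequality and a union bound over $G$, some such average is uniformly within $v$ of $h$. ∎

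## Appendix B. Bounding the empirical level sets

**Lemma B.1** *Fix $0<\zeta\le1/100$, and let $n^{-1/2}\le\alpha\le1$. There is a set of at most $\exp(O_\zeta(\ell^4/\alpha^2))$ functions which contains, for each $F\in\mathcal F$, a function $\Phi$ with*
$$|\Phi-F^2|\le7\zeta(F^2+\alpha^2)\quad\text{everywhere on }G.$$

**Proof:**

Write $F^2=\mathbb E|h|^2$ for a random function $h$ with $\|h\|_{\mathbb A}\le1$. Let $v_j=\zeta\alpha(1+\zeta)^j$ for $0\le j\le j_*$, where $j_*=O_\zeta(\ell)$ is the first index with $v_{j_*}\ge2$. Put
$$w_j=v_j^2-v_{j-1}^2,\qquad\psi(y)=\sum_{j=1}^{j_*}w_j\mathbf 1[y>v_j].$$
For $0\le y\le2$ we have $(1+\zeta)^{-2}y^2-v_0^2\le\psi(y)\le y^2$.

For each $j\ge1$, draw $m_j=\lceil C'\ell(1+v_j^2/\alpha^2)\rceil$ independent copies $h_{j,r}$ of $h$. Using lemma A.3, replace each by a function $\tilde h_{j,r}$ within distance $\zeta v_j$. Set
$$\Phi=\sum_j\frac{w_j}{m_j}\sum_r\mathbf 1\big[|\tilde h_{j,r}|>v_j\big].$$
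The logarithm of the number of possible $\Phi$ is $O_\zeta\big(\sum_jm_j\ell^2/v_j^2\big)=O_\zeta(\ell^4/\alpha^2)$.

Define $\Phi^\pm$ by the same formula with the conditions $|h_{j,r}|>(1\mp\zeta)v_j$. Then $\Phi^-\le\Phi\le\Phi^+$. The means $\mathbb E\Phi^\pm=\mathbb E\,\psi(|h|/(1\mp\zeta))$ differ from $F^2$ by at most $5\zeta F^2+\zeta^2\alpha^2$.

At each point, $\Phi^\pm$ is a sum of independent nonnegative terms, each at most $\alpha^2/(C'\ell)$. Take $C'=C'(\zeta)$ large. By lemma A.2 and a union bound, some draw satisfies $|\Phi^\pm-\mathbb E\Phi^\pm|\le\zeta(\mathbb E\Phi^\pm+\alpha^2)$ for both signs and at all $n$ points. This draw gives the required $\Phi$. ∎

**Proof of lemma 2.1.1:**

Choose $0<\delta\le1/10$ so that
$$\gamma_1:=(1+\delta)^2\gamma<\frac12<\gamma_2:=\frac{(1-\delta)(1-\gamma)}{(1+\delta)^2}.$$

Fix $\alpha_0\in\{\frac12,\frac14,\dots\}$. We claim that there is a collection of at most $\exp(O(\ell^4/\alpha_0^2))$ subsets of $G$ such that, for every $F\in\mathcal F$ and $\alpha\in[\alpha_0,2\alpha_0]$, some member $S$ satisfies
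$$\{F>(1+\delta)\alpha\}\subset S\subset\{F>\alpha\}.$$
If $\alpha_0<n^{-1/2}$, take all subsets of $G$. Otherwise apply lemma B.1 at $\alpha_0$ with $\zeta=\delta/30$, and take the at most $n+1$ superlevel sets of each $\Phi$. The set $S=\{\Phi>(1+\delta)\alpha^2\}$ is as required.

For $P\in\{E,I\}$, let $\pi_P=|P|/m$ and $\nu_P(S)=\frac1m\#\{i\in P:t_i\in S\}$. Apply lemma A.2 to $m\nu_P(S\cap W)$ with $y=m\Delta/(4\alpha_0^2)$. Take a union bound over $S$, $W$, $P$ and $\alpha_0$. For large $C_0$, with probability at least $1-1/n$,

$$\nu_P\big(W\cap\{F>(1+\delta)\alpha\}\big)\le(1+\delta)\pi_P\,\mu\big(W\cap\{F>\alpha\}\big)+\Delta/\alpha^2, \tag{B.1}$$

$$\nu_P\big(W\cap\{F>\alpha\}\big)\ge(1-\delta)\pi_P\,\mu\big(W\cap\{F>(1+\delta)\alpha\}\big)-\Delta/\alpha^2 \tag{B.2}$$

for all $F$, $W$, $P$ and $\alpha>0$. For $\alpha\ge1$ both bounds are trivial, because $F\le1$.

Taking $F\equiv1$ and $\alpha=1/2$ in (B.1) gives $\nu_P(W)\le6\mu(W)$, since $\Delta\le\mu(W)$.

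Let $J\subset\{i\in P:t_i\in W\}$ have at most $\beta m$ elements. Then
$$\frac1m\sum_{i\in J}F(t_i)=(1+\delta)\int_0^\infty\frac1m\#\{i\in J:F(t_i)>(1+\delta)\alpha\}\,d\alpha.$$
Bound the integrand by $\beta$ for $\alpha\le\sqrt{\Delta/\beta}$, and by (B.1) for larger $\alpha$. The result is at most $(1+\delta)^2\pi_P\int_WF\,d\mu+3\sqrt{\beta\Delta}$. This proves (2.1.2) and (2.1.4).

Integrating (B.2), with $P=I$, over $\alpha\ge\sqrt{\Delta/\mu(W)}$ gives (2.1.3). Integrating it against $2\alpha\,d\alpha$ over $[\sqrt\Delta,1]$, with $W=G$, gives (2.1.5). ∎

## Appendix C. Proving the failure of weighted $\ell_1$ minimization

**Proof of proposition 1.2:**

Any normalization of $A$ can be absorbed into $\lambda$, so take $(Ax)_i=\hat x(t_i)$. Let $w=\lceil k/2\rceil$, and define $x$ by the Fejér kernel
$$\hat x(t)=\Big|\frac1w\sum_{j=0}^{w-1}\omega^{jt}\Big|^2.$$
Then $x$ is $k$-sparse, $\|x\|_1=1$ and $\int\hat x\,d\mu=1/w$. By Markov's inequality, $\|Ax\|_1\le8m/k$ with probability at least $3/4$. Assume this event.

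If $(x,f)$ minimizes (0.1), there is a dual vector $u$ with $A^*u\in\partial\|x\|_1$ and $u\in\lambda\,\partial\|f\|_1$. Hence
$$1=\operatorname{Re}(u^*Ax)\le\lambda\|Ax\|_1\le8\lambda m/k.$$
The rows of $A$ are distinct, so $AA^*=nI_m$. Since $\|A^*u\|_\infty\le1$,
$$n\ge\|A^*u\|_2^2=n\|u\|_2^2\ge n\lambda^2s.$$
Together, the two inequalities give $m\ge k\sqrt s/8$. ∎
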